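# High-accuracy computation of the max-balanced form of a max-plus matrix in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An irreducible max-plus matrix has a unique max-balanced diagonal scaling. This scaling displays the eigenvalue and the critical graph of the matrix, and of every matrix obtained from it by successive contractions of critical graphs. We compute it deterministically, with an error of at most $\varepsilon$ times the largest absolute weight, in time $m^{1+o(1)}\log(1/\varepsilon)$, where $m$ is the number of arcs. The arcs may carry arbitrary positive real delays. The best earlier bound, from 1991, is of order $nm$ in dimension $n$. The new bound also holds for the infinity Laplace equation on a graph, and for the nucleolus of an assignment game with polynomially bounded integer profits.

## I. Introduction

A square matrix over the max-plus semiring is the same thing as a weighted directed graph. A polynomial matrix, which describes a max-plus linear system with several delays, is a multigraph whose arcs have both a weight and a delay. Throughout, $G$ is a strongly connected multigraph with $n\ge2$ nodes and $m$ arcs. Each arc $e$ has a weight $w_e\in\mathbb R$ and a delay $\tau_e>0$. Ordinary matrices correspond to $\tau\equiv1$.

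For $x\in\mathbb R^n$ and an arc $e$ from $i$ to $j$, put
$$\nabla x_e=x_j-x_i,\qquad \ell_e(x)=\frac{w_e+\nabla x_e}{\tau_e}. \tag{1}$$
We call $\ell_e(x)$ the *level* of $e$. When $\tau\equiv 1$, the levels are the entries of the matrix after the diagonal similarity defined by $x$. The max-plus eigenvalue is the maximal circuit ratio, and it is also the least possible value of the largest level:
$$\rho=\max_{C}\frac{\sum_{e\in C}w_e}{\sum_{e\in C}\tau_e}=\min_x\max_e\ell_e(x). \tag{2}$$

Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat [7] observed that policy iteration solves the spectral problem in almost linear time on random instances. They read this as experimental evidence that a family of problems whose standard algorithms cost $O(nm)$ can be solved in almost linear time.

For the eigenvalue, computed to high accuracy, this is now a theorem: one combines bisection with a fast test for negative circuits [3, 8]. But the eigenvalue is only the first term of a sequence. After minimizing the largest level, one can minimize the second largest, and so on. The resulting vector $x^*$ is the *max-balancing* vector of Schneider and Schneider [14], and it gives a canonical form of the matrix under diagonal similarity. Finding it amounts to solving up to $n-1$ spectral problems, each of which depends on the solutions of the previous ones.

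For this problem, the order $nm$ has stood.

- Young, Tarjan and Orlin [16] compute $x^*$ exactly in time $O(nm+n^2\log n)$ when $\tau\equiv1$.
- Kyng, Rao, Sachdeva and Spielman [11] solve the special case of Lipschitz extension in expected time $O(nm)$, up to logarithms.
- Orlin and Végh [12] balance nonnegative costs in time $O(m\sqrt n\log n)$, but only up to a constant multiplicative factor.

We know of no better bound for computing $x^*$ to high accuracy. One fast eigenvalue computation per stage again costs about $nm$. One could also replace the maximum by a sum of exponentials and call a convex flow solver [6]. The lower levels then contribute exponentially little to the objective, so the resulting time bound is polynomial in $1/\varepsilon$.

We show that all the stages together cost about as much as the first. The vector $x^*$ can be computed within $\varepsilon\|w\|_\infty$ in deterministic time¹ $m^{1+o(1)}\log(1/\varepsilon)$, for all real weights and all positive delays (Theorem IV.6). For a full matrix and $\varepsilon=n^{-O(1)}$, this replaces $n^3$ by $n^{2+o(1)}$.

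We also obtain $x^*$ exactly, with a logarithmic dependence on the smallest gap between distinct levels and on the scale of the data (Theorem V.2). On any strongly connected graph, the exact algorithm takes almost linear expected time if the weights are independent in $[-1,1]$, and if their densities and the ratios of the delays are polynomially bounded (Theorem V.3). We do not prove a worst-case almost linear bound for exact computation.

The algorithm lowers a common bound on all the levels, and *freezes* the bound of an arc when it can hardly be lowered further. To recognize this moment, it maintains one positive circulation, which becomes large on nearly tight circuits. Lowering and freezing never increase an associated barrier function. Hence a single budget of $O(m\log m)$ pays for all the stages.

Several ingredients are borrowed. Sweeping a parameter is the approach of [16]. Descent along circuits of small ratio comes from [6], and its amortization over monotone updates comes from [4]. We use the data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5] as a black box; they also use large flows to detect strongly connected components under arc insertions. What is added here is the freezing rule, the proof that it approximates the whole lexicographic optimum, and a truncation that makes the cost of a sweep independent of the weights and delays.

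Section II lists problems that reduce to max-balancing. Section III recalls the structure of $x^*$ and proves a stability estimate. Section IV presents the algorithm. Section V treats exact computation and random matrices.

¹ Time counts arithmetic operations and comparisons. Bit sizes are discussed in Remark IV.7.

## II. Problems that max-balancing solves

A vector $x$ is *balanced* if, for every nonempty proper set of nodes $S$,
$$\max_{e\text{ leaves }S}\ell_e(x)=\max_{e\text{ enters }S}\ell_e(x). \tag{3}$$
We show in §III that a balanced vector $x^*$ exists and is unique up to an additive constant. It lexicographically minimizes the list of levels sorted in decreasing order. Errors are measured in the seminorm $\operatorname{osc}x=\max_i x_i-\min_i x_i$.

**PROBLEM 1 (MAX-BALANCING).** *Given $G,w,\tau$ and $0<\varepsilon\le1/2$, find $x$ with $\operatorname{osc}(x-x^*)\le\varepsilon\|w\|_\infty$.*

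Max-balancing is used in clock scheduling [1] and in the preconditioning of linear systems [9]. The next two problems are special cases.

**PROBLEM 2 (INFINITY LAPLACE EQUATION).** *A connected undirected graph has positive edge lengths $d_{ij}$, and values $b_i$ are prescribed on a nonempty set $B$ of nodes. Compute, within $\varepsilon\|b\|_\infty$ at every node, the extension $u$ of $b$ that lexicographically minimizes the decreasing list of slopes $|u_i-u_j|/d_{ij}$.*

This is the absolutely minimal Lipschitz extension of [11]. To reduce it to Problem 1, discard the edges inside $B$, and put $b_i=0$ outside $B$. Replace each edge by two opposite arcs, and give the arc from $i$ to $j$ weight $b_j-b_i$ and delay $d_{ij}$. Merge $B$ into one node, at which $x=0$. The levels are then the signed slopes of $u=b+x$, so the solution is $b+x^*$.

For a singleton $S=\{i\}$, condition (3) reads
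$$\max_{j\sim i}\frac{u_j-u_i}{d_{ij}}+\min_{j\sim i}\frac{u_j-u_i}{d_{ij}}=0\qquad(i\notin B).$$
With unit lengths, this is the equation of the tug-of-war game [13].

**PROBLEM 3 (NUCLEOLUS OF AN ASSIGNMENT GAME).** *A bipartite graph without isolated nodes has positive, polynomially bounded integer profits $p_{ij}$ on its edges. Compute the nucleolus of the associated game within $\varepsilon\|p\|_\infty$.*

Fix a matching of maximal profit, which can be found in deterministic almost linear time [5]. The core consists of the payoffs $u,v\ge0$ with $u_i+v_j\ge p_{ij}$, with equality on matched pairs and with zero payoff for unmatched players. The nucleolus is the point of the core that lexicographically minimizes the decreasing list of the numbers $-u_i$, $-v_j$ and $p_{ij}-u_i-v_j$ [10, 15].

Create a node $k$ for each matched pair, and let $p_k$ be its profit. Create one more node $0$ for all unmatched players, with $x_0=p_0=0$. Write $u_i=x_{k(i)}$ and $v_j=p_{k(j)}-x_{k(j)}$, where $k(\cdot)$ is the node of a player. The three kinds of numbers are levels of arcs $k(i)\to0$, $0\to k(j)$ and $k(i)\to k(j)$, with unit delays. This graph is strongly connected. Since the core is nonempty, all levels of $x^*$ are nonpositive. Thus $x^*$ gives a point of the core, which is the nucleolus.

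## III. Structure and stability of the balanced vector

The two propositions of this section are classical for $\tau\equiv1$ [14]. We include the short proofs.

**PROPOSITION III.1 (EXISTENCE).** *A vector is balanced if and only if every arc $e$ lies on a circuit whose arcs all have level at least that of $e$. The decreasing list of levels has a lexicographic minimizer, and every minimizer is balanced.*

*Proof.* Suppose the circuit condition holds. The circuit of a highest arc leaving $S$ must enter $S$, and conversely. This gives (3).

Suppose it fails for $e$. Let $S$ be the set of nodes accessible from the head of $e$ through arcs of level at least $\ell_e$. Then $e$ enters $S$, and every arc leaving $S$ is lower than $e$. So (3) fails.

By strong connectivity, the set $\{x: x_1=0,\ \max_e\ell_e(x)\le\max_e\ell_e(0)\}$ is compact. The $k$-th largest level is continuous in $x$, so successive minimization yields a lexicographic minimizer.

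If a minimizer violates (3), we may assume, replacing $S$ by its complement if necessary, that the highest crossing level $\mu$ occurs only on leaving arcs. Add a small positive constant to $x$ on $S$. The levels above $\mu$ do not change, and fewer arcs have level $\mu$. This contradicts minimality. □

Fix a balanced vector $x^*$. The next lemma is a quantitative form of the usual cut argument for uniqueness. Its bound does not involve the delays, and it tolerates a truncation at height $R$.

**LEMMA III.2 (STABILITY).** *Let $R\ge\operatorname{osc}x^*$, $\zeta\ge0$ and $y\in\mathbb R^n$. Suppose that every arc $e$ lies on a circuit all of whose arcs $e'$ satisfy*
$$\nabla y_{e'}+\zeta\ \ge\ \min\bigl(R,\ \ell_e(y)\,\tau_{e'}-w_{e'}\bigr). \tag{4}$$
*Then $\operatorname{osc}(y-x^*)\le(n-1)\zeta$.*

*Proof.* Let $d=y-x^*$. If the conclusion fails, two consecutive values in the sorted list of entries of $d$ differ by more than $\zeta$. So there is a nonempty proper set $S$ with $d_j-d_i>\zeta$ for all $i\in S$ and $j\notin S$.

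Let $\mu$ be the common value in (3) for $x^*$ and $S$. Choose a leaving arc $e$ with $\ell_e(x^*)=\mu$. Then $\ell_e(y)>\mu$. The circuit of $e$ contains an entering arc $e'$, and
$$\nabla y_{e'}+\zeta<\nabla x^*_{e'}\le\min(R,\ \mu\tau_{e'}-w_{e'}).$$
This contradicts (4). □

**COROLLARY III.3.** *The balanced vector is unique up to an additive constant, and $\operatorname{osc}x^*\le(n-1)\|w\|_\infty$.*

*Proof.* A balanced $y$ satisfies (4) with $\zeta=0$, which gives uniqueness. Suppose that two consecutive values of $x^*$ differ by more than $\|w\|_\infty$. All arcs crossing this gap upwards then have positive level, and all arcs crossing it downwards have negative level. This contradicts (3). □

We now describe the spectral content of $x^*$. In any multigraph that has a circuit, the *critical graph* is the union of the circuits of maximal ratio $\rho$. On each of its components, the equations $\ell_e(x)=\rho$ determine $x$ up to a constant.

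To *contract* the critical graph, substitute these relations into the levels of the other arcs, merge each component into a node, and remove the critical arcs. Arcs that become loops are kept. Repeating this until no circuit remains gives a sequence of maximal ratios $\rho_1,\rho_2,\dots$

**PROPOSITION III.4 (LEVELS ARE EIGENVALUES).** *For the strongly connected graph $G$, the number $\rho_k$ is the $k$-th largest distinct level of $x^*$. The arcs removed at stage $k$ are exactly the arcs of that level.*

*Proof.* The ratio of a circuit is an average, with positive coefficients, of the levels of its arcs. By Proposition III.1, each arc of top level lies on a circuit of arcs of top level. Hence the top level is $\rho_1$, and these arcs form the critical graph.

The vector $x^*$ satisfies the relations used in the contraction. It induces a vector on the contracted graph with the same remaining levels, and the circuit condition still holds. We conclude by induction. □

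## IV. The freezing algorithm

Loops do not affect (3), and we discard them in this section. A *circulation* is a vector indexed by the arcs, of arbitrary signs, that is conserved at every node. Given lengths $L_e>0$, write $\|h\|_L=\sum_eL_e|h_e|$.

We rely on one external result: the fully dynamic minimum-ratio cycle structure of [5], together with its implicit maintenance of the flow. We state it for the parameters that we need.

**THEOREM IV.1 ([5]).** *There is $\kappa=m^{-o(1)}$, with $0<\kappa\le1$, for which the following deterministic data structure exists. Put $\sigma=\kappa/100$. The structure holds a multigraph with $m$ arcs, lengths $L$, gradients $g$, and an implicit circulation $f$. The numbers $L_e$, $1/L_e$ and $|g_e|$ must remain polynomially bounded in $m$. It offers two operations.*

- *An* update *changes the gradient or the length of an arc.*
- *A* step *does one of two things. Either it certifies that $g\cdot h\ge-\frac14\|h\|_L$ for every circulation $h$, or it adds to $f$ a circulation $h$ with*
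$$g\cdot h=-\kappa\sigma,\qquad\|h\|_L\le\sigma. \tag{5}$$

*After changing $f$, it reports some arcs with their flows. Every other arc satisfies $L_e|f_e-\bar f_e|\le\sigma$, where $\bar f_e$ is its last reported, or initial, flow. Initialization and $Q$ operations take time $(m+Q)\,m^{o(1)}$, including the reports.*

We shall change the length of an arc only when that arc is reported.

Our main routine halves a known bound on $\operatorname{osc}x^*$. Multiplying $w$ by a positive number multiplies $x^*$ by the same number, so we can normalize this bound. Set
$$R=m^{-2},\qquad \Theta=192\,m^5,\qquad \zeta=\frac{32m^2}{\Theta}=\frac{R}{6m}.$$

The routine has a parameter $\lambda$ that decreases from $+\infty$. Each arc is *free* or *frozen*. A free arc has the *cost*
$$a_e=\min(R,\ \lambda\tau_e-w_e), \tag{6}$$
which is evaluated only when needed. A frozen arc keeps the cost it had when it froze. Thus costs never increase.

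The steps of the data structure will decrease the function
$$\Phi=\sum_e\Bigl(a_ef_e-\log f_e+\frac1{f_e}\Bigr). \tag{7}$$
Its partial derivatives are $a_e-\beta(f_e)$, where $\beta(s)=s^{-1}+s^{-2}$.

For each arc we store a length $L_e$ and a threshold $t_e$, and we pass the gradient $g_e=t_e-L_e$ to the data structure. To *set the length*, or to *set the threshold*, means to choose, respectively,
$$|L_e-\beta(\bar f_e)|\le\sigma L_e,\qquad a_e-2\sigma L_e\le t_e\le a_e-\sigma L_e. \tag{8}$$
Both numbers are taken on a grid of mesh $m^{-O(1)}$, which the bounds proved below allow. The *key* of a free arc is $(t_e+w_e)/\tau_e$. It is the value of $\lambda$ at which the cost reaches the threshold.

**Algorithm IV.2 (Sweep).** Input: $G,w,\tau$ with $\operatorname{osc}x^*\le R$. Output: $x$ with $\operatorname{osc}(x-x^*)\le R/2$.

1. *Initialization.* Put $\lambda=+\infty$ and make all arcs free. Choose a circulation $f\ge1$ with $\sum_ef_e\le2m^2$. Set all lengths and thresholds.
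2. *Centering.* Call steps until a certificate is returned. After each step that changes $f$, set the length and then the threshold of every reported arc, whether free or frozen.
3. *Freezing.* Freeze every free arc with $\bar f_e\ge\Theta$. If no free arc remains, go to 5.
4. *Lowering.* Take a free arc $e$ of largest key. Lower $\lambda$ to this key, set the threshold of $e$, and go to 2.
5. *Output.* Choose a spanning tree of the underlying undirected graph. Return $x$ such that, on each tree arc, $\nabla x_e$ equals $a_e$ rounded to a multiple of $\zeta$.

For step 1, fix a root, a directed spanning tree out of it, and one into it. Each arc extends through these trees to a closed walk with fewer than $2n$ arcs. The sum of these $m$ walks is a suitable $f$, and subtree sums compute it in linear time.

**LEMMA IV.3 (RUNNING TIME).** *During Algorithm IV.2, $f$ stays positive and every circuit has cost at least $1/(2\Theta)$. The algorithm stops in time $m^{1+o(1)}$.*

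*Proof.* Step 4 chooses the largest key, so no cost falls below its threshold. Hence, throughout,
$$t_e\le a_e\le t_e+2\sigma L_e. \tag{9}$$

*Centering decreases $\Phi$.* Consider a step $h$ and a point $f'$ of the segment from $f$ to $f+h$. We have $L_e|f'_e-\bar f_e|\le2\sigma$. By (8), $1/L_e\le(1+\sigma)\bar f_e$. Since $\sigma\le1/100$,
$$|f'_e/\bar f_e-1|\le 2.02\,\sigma. \tag{10}$$
In particular $f'>0$. Also $|\beta(f'_e)/\beta(\bar f_e)-1|\le4.2\,\sigma$, and therefore $|\beta(f'_e)-L_e|\le6\sigma L_e$.

With (9), the partial derivative $a_e-\beta(f'_e)$ differs from $g_e$ by at most $8\sigma L_e$. Integrating along the segment and using (5), we see that the change in $\Phi$ is at most
$$-\kappa\sigma+8\sigma^2\le-\sigma^2. \tag{11}$$
Freezing leaves $\Phi$ unchanged, and lowering cannot increase it. Initially $\Phi\le m+2$.

*Circuits keep a positive cost.* When step 2 ends, linear programming duality turns the certificate into a vector $z$ with $|g_e-\nabla z_e|\le L_e/4$ for all $e$. This vector is used only in the analysis. By (9),
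$$\tfrac34L_e\le t_e-\nabla z_e\le a_e-\nabla z_e\le2L_e. \tag{12}$$
These inequalities remain true while step 4 lowers $\lambda$.

An arc that is free during step 4 has $\bar f_e<\Theta$, so $\frac34L_e\ge1/(2\Theta)$. Summing (12) shows that every circuit containing a free arc still has cost at least $1/(2\Theta)$. The costs of the other circuits do not change. Initially every circuit has cost at least $R\ge1/(2\Theta)$, so the bound holds throughout.

*The range of $\Phi$.* Put $K=4n\Theta$. Decomposing $f$ into circuits, each of which has at most $n$ arcs, gives $a\cdot f\ge\frac2K\sum_ef_e$. Since $s/K-\log s\ge-\log K$ for $s>0$, we get
$$\sum_e\Bigl(\frac{f_e}{K}+\frac1{f_e}\Bigr)-m\log K\ \le\ \Phi\ \le\ m+2. \tag{13}$$
So the total decrease of $\Phi$ is $O(m\log m)$, and both $f_e$ and $1/f_e$ stay polynomially bounded. Every arc lies on a circuit of positive cost, so $-nR\le a_e\le R$. By induction on the operations, the lengths and gradients meet the requirements of Theorem IV.1.

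*Counting.* By (11), there are $O(\sigma^{-2}m\log m)$ steps that change $f$.

Next consider an execution of step 4 that selects $e$. Since $t_e$ was last set, $a_e$ has fallen by at least $\sigma L_e$. During that period $e$ was not reported, so $\bar f_e$ and $L_e$ were constant, with $f_e\ge\bar f_e/2$ and $L_e\ge1/(2\bar f_e)$. The fall of $a_e$ has therefore contributed at least $\sigma/4$ to the decrease of $\Phi$. The periods charged to one arc are disjoint. So step 4 is executed $O(\sigma^{-1}m\log m)$ times, and the number of certificates is one more than that.

The reports cause the remaining updates. Their number is at most $m^{o(1)}$ per step, amortized, because the reporting in [5] is charged to the movement $\|h\|_L\le\sigma$ of the flow. The keys are kept in a heap, and each rounding takes $O(\log m)$ comparisons. Theorem IV.1 gives the total time $m^{1+o(1)}$. □

**LEMMA IV.4 (ACCURACY).** *The output of Algorithm IV.2 satisfies $\operatorname{osc}(x-x^*)\le R/2$.*

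*Proof.* Let $\lambda_e$ be the value of $\lambda$ when $e$ freezes, and let $a^{(e)}$ be the cost vector at that moment.

At that moment $f_e\ge\Theta/2$, by (10). The circulation $f$ is a nonnegative combination of at most $m$ circuits. One of them, $C_e$, passes through $e$ and has coefficient at least $\Theta/(2m)$. Every arc $e'$ of $C_e$ then has $\bar f_{e'}\ge\Theta/(4m)\ge1$, so $L_{e'}\le16m/\Theta$. Freezing follows a certificate, so (12) applies and gives
$$\sum_{e'\in C_e}a^{(e)}_{e'}\le \frac{32mn}{\Theta}\le\zeta. \tag{14}$$

Let $a$ be the final cost vector. It has no negative circuit, so there is a vector $y$ with $\nabla y\le a$. Since $a\le a^{(e)}$, (14) yields
$$0\le a^{(e)}_{e'}-\nabla y_{e'}\le\zeta\qquad(e'\in C_e). \tag{15}$$

We check the hypothesis of Lemma III.2 for $y$. First, $\nabla y_e\le a_e\le\lambda_e\tau_e-w_e$, so $\ell_e(y)\le\lambda_e$. Second, when $e$ freezes, each arc $e'$ is either free or was frozen at a parameter at least $\lambda_e$. In both cases
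$$a^{(e)}_{e'}\ge\min(R,\ \lambda_e\tau_{e'}-w_{e'}).$$
With (15), these two facts give (4) on $C_e$. Hence $\operatorname{osc}(y-x^*)\le(n-1)\zeta$.

Finally, $a^{(e)}_e=a_e$, so (15) gives $|a_e-\nabla y_e|\le\zeta$ for every arc. On the spanning tree we thus have $|\nabla x_e-\nabla y_e|\le2\zeta$, which implies $\operatorname{osc}(x-y)\le2(n-1)\zeta$. The total error is at most $3m\zeta=R/2$. □

Replacing $w$ by $w+\nabla x$ replaces $x^*$ by $x^*-x$. The sweep needs a bound on $\operatorname{osc}x^*$ but none on the weights, so it can be applied again to the remaining error.

**Algorithm IV.5 (Max-Balancing).** Input: $G,w,\tau,\varepsilon$. Output: a solution of Problem 1.

1. Put $x=0$ and $r=n\|w\|_\infty$.
2. If $r\le\varepsilon\|w\|_\infty$, return $x$.
3. Run Algorithm IV.2 on the weights $(R/r)(w+\nabla x)$, and call its output $x'$.
4. Replace $x$ by $x+(r/R)x'$ and $r$ by $r/2$. Go to 2.

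**THEOREM IV.6.** *Let $G$ be a strongly connected multigraph with $m$ arcs, real weights and positive real delays, and let $0<\varepsilon\le1/2$. Algorithm IV.5 returns $x$ with*
$$\operatorname{osc}(x-x^*)\le\varepsilon\|w\|_\infty$$
*in deterministic time $m^{1+o(1)}\log(1/\varepsilon)$. The same time bound holds for Problems 2 and 3 on graphs with $m$ edges.*

*Proof.* The inequality $\operatorname{osc}(x-x^*)\le r$ holds initially by Corollary III.3, and Lemma IV.4 preserves it. There are at most $\lceil\log_2(n/\varepsilon)\rceil$ sweeps, each bounded by Lemma IV.3. The reductions of §II produce $O(m)$ arcs, with $\|w\|_\infty\le\|b\|_\infty$ and $\|w\|_\infty\le\|p\|_\infty$ respectively. □

In particular, for an ordinary matrix, every entry of the max-balanced form is obtained within $\varepsilon\|w\|_\infty$. By Proposition III.4, these entries are the eigenvalues $\rho_k$.

*Remark IV.7.* After $k$ sweeps, the entries of $x$, normalized by $x_1=0$, are multiples of $n\|w\|_\infty/(6m2^k)$. Each key is formed from one weight, one delay, two entries of $x$ and a grid point. For integer data of $B$ bits, the numbers outside the data structure therefore have $O(B+\log(m/\varepsilon))$ bits. The lengths and gradients passed to it have $O(\log m)$ bits. The factor $m^{o(1)}$ inherited from [5] is large, and we make no claim about practical speed.

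## V. Exact solutions and random matrices

### A. An example

Take the nodes $0,1,\dots,N$, with arcs $k-1\to k$ and $k\to0$ for $1\le k\le N$. All delays are $1$. The arc $0\to1$ has weight $1$, and the others have weight $0$.

Put $x_0=0$ and $x_k=-2^{-k}$. Both arcs of index $k$ then have level $2^{-k}$, which is the lowest level on the circuit $0\to1\to\dots\to k\to0$. So $x$ is balanced.

The graph has $2N$ arcs, but writing $x^*$ as a list of fractions takes $\Theta(N^2)$ bits. Exact output in this form is thus impossible in almost linear bit complexity, even with weights $0$ and $1$. In this example, some levels are exponentially close to each other.

### B. Exact computation

Let $\delta$ be the smallest difference between two distinct levels of $x^*$, with $\delta=+\infty$ if all levels are equal. Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme delays.

**Algorithm V.1 (Reconstruction).** Input: $x$ and $r$ with $\operatorname{osc}(x-x^*)\le r$. Output: $x^*$, or failure.

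1. Sort the arcs by decreasing $\ell_e(x)$. Cut the list wherever consecutive values differ by more than $2r/\tau_{\min}$. This gives classes $E_1,E_2,\dots$
2. Treat the classes in order, in the graph contracted so far. Check that every arc of $E_k$ lies on a circuit of arcs of $E_k$. Let $\mu_k$ be the ratio of one such circuit. Impose the level $\mu_k$ on a spanning forest of $E_k$, and contract the components of this forest.
3. The imposed relations determine a vector $z$ up to a constant. Check that $\ell_e(z)=\mu_k$ for all $k$ and all $e\in E_k$, and that the $\mu_k$ decrease. Return $z$ if every check has succeeded.

With a union–find structure that stores differences of potentials, this takes time $O(m\log m)$.

**THEOREM V.2.** *Under the hypotheses of Theorem IV.6, $x^*$ can be computed exactly, without knowledge of $\delta$, in deterministic time*
$$m^{1+o(1)}\log\Bigl(2+\frac{\|w\|_\infty}{\delta\,\tau_{\min}}\Bigr).$$

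*Proof.* Run Algorithm IV.5 without its stopping test, and try Algorithm V.1 after each sweep. (If $w=0$, return $0$.)

Suppose that all checks succeed. By induction, each merged node is strongly connected through arcs of the classes already treated. So every arc of $E_k$ lies on a circuit of $G$ within $E_1\cup\dots\cup E_k$. By Proposition III.1, $z$ is balanced.

We have $|\ell_e(x)-\ell_e(x^*)|\le r/\tau_{\min}$ for every arc. Once $r<\delta\tau_{\min}/4$, the classes are therefore exactly the level sets of $x^*$, in the right order. By Proposition III.4, the reconstruction then succeeds. □

### C. Random weights

The experiments of [7] use independent uniform weights. The next theorem covers such weights on every strongly connected graph, and also small random perturbations of arbitrary weights. Its proof is an isolation argument in the style of [2].

**THEOREM V.3.** *Fix a strongly connected multigraph and positive delays. Let the weights be independent, with values in $[-1,1]$ and densities at most $\phi$. Then the algorithm of Theorem V.2 computes $x^*$ exactly in expected time*
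$$m^{1+o(1)}\log\bigl(2+\phi\,\tau_{\max}/\tau_{\min}\bigr).$$

*Proof.* Fix an arc $e$ and all weights except $s=w_e$. Apply the contraction process of §III to $G-e$. It yields ratios $\rho'_k$ and contracted graphs $H_k$, for fewer than $m$ values of $k$. None of these depends on $s$.

Insert $e$ into $H_k$, where its weight is $s$ plus a constant. If some circuit passes through $e$, let $\psi_k(s)$ be the maximal ratio of such a circuit. This is a maximum of affine functions of $s$ whose slopes are at least $1/(n\tau_{\max})$. Consequently, for $\eta>0$,
$$\Pr\bigl[\rho'_k-\eta\le\psi_k(s)<\rho'_k\bigr]\le\phi\,n\,\tau_{\max}\,\eta. \tag{16}$$

Now suppose that $\delta\le\eta$. By Proposition III.4, there is $k$ with $0<\rho_k-\rho_{k+1}\le\eta$. Let $e$ be an arc removed at stage $k+1$. It is not critical during the first $k$ stages, so these stages are the same for $G$ and for $G-e$. Hence $\rho_k=\rho'_k$ and $\rho_{k+1}=\psi_k(w_e)$. So the event in (16) occurs for this pair $(e,k)$.

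A union bound over the pairs gives $\Pr[\delta\le\eta]\le m^3\phi\,\tau_{\max}\eta$. Integrating this tail bound,
$$\mathbb E\log\Bigl(2+\frac1{\delta\tau_{\min}}\Bigr)=O\bigl(\log m+\log(2+\phi\,\tau_{\max}/\tau_{\min})\bigr).$$
Theorem V.2 concludes the proof. □

We leave open whether $m^{1+o(1)}$ arithmetic operations suffice to compute $x^*$ exactly on every input.
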